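# Dimension-Free Approximation Bounds for Sigmoidal Networks Without a Fourier Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— Networks with one layer of $n$ sigmoidal nodes are shown to approximate all bounded polynomials, and all functions with bounded analytic growth of derivatives, at rates that do not involve the number of variables. The domain is any convex body, and the error is integrated with respect to any log-concave distribution on it. For polynomials of degree $m$ bounded by one, the worst-case integrated squared error has exact order $n^{-1/(m-1)}$. For analytic functions, the logarithm of the number of nodes needed for accuracy $\epsilon$ is of order $\ln^2(1/\epsilon)$, up to a factor $\ln\ln(1/\epsilon)$. No sparsity, ordering of the variables, or bound on a Fourier transform is assumed. Closeness to Barron's Fourier class, with a dimension-free constant, is instead obtained as a conclusion. The main tool is an inequality of Littlewood type for multilinear forms on an arbitrary convex body.**

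***Index Terms*— Artificial neural networks, curse of dimensionality, log-concave measures, multilinear forms, ridge functions.**

## I. Introduction

Let $\phi$ be a sigmoidal function, that is, a bounded measurable function on the line with limits $0$ at $-\infty$ and $1$ at $+\infty$. The networks considered here are

$$f_n(x)=\sum_{k=1}^n c_k\,\phi(a_k\cdot x+b_k)+c_0,\qquad x\in\mathbf R^d. \tag{1}$$

For a bounded set $B$ containing the origin, put $|\omega|_B=\sup_{x\in B}|\omega\cdot x|$. Let $\Gamma_{C,B}$ consist of the functions that can be written on $B$ as $f(0)+\int(e^{i\omega\cdot x}-1)\tilde F(d\omega)$ with

$$\int|\omega|_B\,|\tilde F|(d\omega)\le C. \tag{2}$$

Barron [1] proved that such functions are approximated by (1) with integrated squared error at most $(2C)^2/n$, whatever the dimension.

Condition (2) cannot be read off from the size of a function or of its derivatives. It is shown in [1, Section IX] that polynomials and sufficiently smooth functions have a finite constant $C$. Moderate values of $C$ are found there only under additional structure, such as sparsity or positive definiteness. This leaves the question of whether the structure is what removes the dimension from the bound, or whether ordinary regularity is enough.

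It is shown here that regularity is enough whenever the input distribution is log-concave. The following case is typical.

*Proposition 1:* Let $\mu$ be the uniform distribution on a convex body $B\subset\mathbf R^d$, and let $p$ be a polynomial of degree $m\ge2$ with $|p|\le1$ on $B$. For every $n\ge1$ there is a network (1) such that

$$\int_B(p-f_n)^2\,d\mu\le \frac{K_m}{n^{1/(m-1)}}, \tag{3}$$

where $K_m$ depends on $m$ alone. No bound of smaller order in $n$ holds in all dimensions, even if every node may use its own arbitrary activation function.

The general statements, including the one for analytic functions, are in Section III, and they are proved in Sections IV and V. Section VI returns to the class $\Gamma_{C,B}$, and Section VII treats infinitely many variables. Examples and lower bounds are in Sections VIII and IX.

## II. Discussion

Three kinds of bounds have been available for smooth functions of many variables.

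The first kind depends on the dimension. For analytic functions, Mhaskar [4] obtains errors of order $\exp(-cn^{1/d})$, and a truncated Taylor expansion uses $d^{O(\ln(1/\epsilon))}$ terms for accuracy $\epsilon$.

The second kind assumes (2), or a bound on the variation with respect to the nodes. The rates for such classes have been sharpened by Makovoz [2] and by Siegel and Xu [3]. These results do not yield (3), since the constant in (2) is unbounded already over quadratic polynomials bounded by one (Section IX).

The third kind assumes that the influences of the successive variables form a summable sequence. This is the usual hypothesis for parametric differential equations; see Cohen and DeVore [5] and, for networks, Schwab and Zech [6]. The classes studied here are affinely invariant and have no such ordering.

The closest precedents concern product measures. The inequality of Bohnenblust and Hille [7], which extends Littlewood's inequality for bilinear forms, implies that a bounded polynomial of degree $m$ on the torus is approximated by $n$ monomials with squared error $O(n^{-1/m})$. On the discrete cube, this phenomenon underlies the learning theorem of Eskenazis and Ivanisvili [9]. Dinur, Friedgut, Kindler, and O'Donnell [8] showed that bounded polynomials on the discrete cube are close to functions of few coordinates. Austin [10] proved a result of the same type for Lipschitz functions on the solid cube. All these arguments use independent coordinates, which a general convex body does not have. For strongly log-concave measures, Bizeul [11] bounds the degree needed to approximate a Lipschitz function independently of the dimension, but a bound on the degree does not bound the number of terms.

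Theorem 3 below takes the place of Littlewood's inequality. It splits a bounded multilinear form into pieces, each of trace class with respect to one of its arguments. For bilinear forms and Gaussian measures, this is a classical theorem of Goodman (see [14]). To my knowledge, the statement for all orders is new even in the Gaussian case.

Several ideas in its proof are borrowed. Lemma 1 uses the Gaussian observation process of Eldan's stochastic localization [18] and a maximal correlation estimate of the kind found in Klartag and Ordentlich [19]. Lemma 2 follows Rietz's proof of Grothendieck's inequality [15]. Lemma 4 is a version, for several indices at once, of the truncation by which Haagerup and Musat [16] prove the noncommutative Khintchine inequality. Lemma 5 and the induction were suggested by the existence of pendant pairs for symmetric submodular functions [17].

Log-concavity enters only through the Poincaré inequality conjectured by Kannan, Lovász, and Simonovits. It was recently proved by Bizeul, Klartag, and Lehec [12], building on a criterion of Song and Zhang; see also [13]. Independently of that theorem, the proofs below apply to every density on $B$ that satisfies (4) with some constant $\psi$. The factor $m^{Km}$ is then replaced by $(m\psi)^{Km}$.

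The results have limits. Barron's theorem allows every probability measure, whereas some restriction on the measure is necessary here. The constants grow quickly with the degree, and for analytic functions a factor $\ln\ln(1/\epsilon)$ separates the upper and lower bounds on $\ln n$. No claim is made about the cost of finding the network.

## III. Context and Statement of the Theorems

Let $B\subset\mathbf R^d$ be a convex body, not necessarily symmetric, and let $D=B-B$. Let $\mu$ be a probability measure on $B$ with a log-concave density, and let $X$ have distribution $\mu$. The norm of $L_2(\mu)$ is written $\|\cdot\|$. For a fixed but arbitrary sigmoidal function, set

$$e_n(f)=\inf\|f-f_n\|,$$

where the infimum is over networks (1). The letters $K$ and $c$ denote positive universal constants whose values may change from line to line. Subscripts indicate any dependence on parameters.

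*Theorem 1:* If $m\ge2$ and $p$ is a polynomial of degree at most $m$ with $|p|\le1$ on $B$, then for every $n\ge1$,

$$e_n(p)^2\le m^{Km}\,n^{-1/(m-1)}.$$

For $r\ge1$, let $\mathcal A_r(B)$ be the class of smooth functions whose directional derivatives satisfy

$$|\partial_u^jf(x)|\le j!\,r^j\qquad (x\in B,\ u\in D,\ j\ge0).$$

Since $r$ may be large, the Taylor series of $f$ at a point need not converge on all of $B$.

*Theorem 2:* If $f\in\mathcal A_r(B)$, then for every $n\ge3$,

$$e_n(f)\le K_r\exp\Big(-c_r\sqrt{\ln n/\ln\ln n}\Big).$$

Thus accuracy $\epsilon<1/3$ is reached with $\ln n\le K_r\ln^2(1/\epsilon)\ln\ln(1/\epsilon)$.

The lower bounds corresponding to Theorems 1 and 2 are given in Theorem 6.

Both statements are affinely invariant. From now on, coordinates are chosen so that $EX=0$ and $EXX^T=I$. Then $0\in B$, and so $B\subset D$. By [12, Theorem 1.1], there is a universal constant $\psi\ge1$ such that

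$$\operatorname{var}h(X)\le\psi^2E|\nabla h(X)|^2 \tag{4}$$

for all locally Lipschitz $h$ in $L_2(\mu)$. Summing over components extends (4) to vector-valued $h$.

A tensor $S$ of order $j$ is identified with a $j$-linear form on $\mathbf R^d$. It need not be symmetric. The Euclidean norm and inner product of arrays are written $|S|$ and $\langle S,T\rangle$, and

$$|S|_D=\sup\{|S(u_1,\dots,u_j)|:u_1,\dots,u_j\in D\}.$$

For a set $\alpha$ of index positions, $T^{(\alpha)}$ denotes $T$ arranged as a matrix, with rows labeled by the indices in $\alpha$ and columns by the others. Its operator norm is denoted by $\|T\|_\alpha$. Braces are omitted, as in $\|T\|_i$ and $\|T\|_{0i}$. The trace norm of a matrix is $\|\cdot\|_{\rm tr}$. Inequalities between symmetric matrices refer to the positive semidefinite order.

*Theorem 3:* For each $j\ge2$ there is a constant $L_j\le j^{Kj}$ such that, for all tensors $S,T$ of order $j$ and every position $v$,

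$$|\langle S,T\rangle|\le L_j\,|S|_D\,\max_{i\ne v}\|T\|_i. \tag{5}$$

Equivalently, by duality, every $S$ has a decomposition

$$S=\sum_{i\ne v}S_i,\qquad\sum_{i\ne v}\|S_i^{(i)}\|_{\rm tr}\le L_j|S|_D. \tag{6}$$

## IV. Analysis of Multilinear Forms

Theorem 3 is proved by induction on the order. The bilinear case rests on a coupling of $X$ with a Gaussian vector.

*Lemma 1:* There is a standard Gaussian vector $G$, defined jointly with $X$, for which $J=EXG^T$ is symmetric and $J\ge I/(2\psi)$.

*Proof:* Let $W_t$ be a Brownian motion independent of $X$, and put $\theta_t=tX+W_t$. Let $a_t=E(X\mid\theta_s,\ s\le t)$, which is a bounded function of $\theta_t$ alone.

Fix a unit vector $u$, write $u\cdot a_t=g(\theta_t)$, and set $h(x)=Eg(tx+W_t)$. Then $\nabla h(x)=E[g(tx+W_t)W_t]$. Bessel's inequality gives $E|\nabla h(X)|^2\le t\,Eg(\theta_t)^2$. By (4),

$$Eg(\theta_t)^2=E[(u\cdot X)h(X)]\le\psi\sqrt t\,\big(Eg(\theta_t)^2\big)^{1/2}.$$

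Hence $Ea_ta_t^T\le\psi^2tI$.

The innovation process $\beta_t=\theta_t-\int_0^ta_s\,ds$ is a standard Brownian motion [20, Chapter 7]. It satisfies

$$EX\beta_t^T=tI-\int_0^tEa_sa_s^T\,ds\ge(t-\psi^2t^2/2)I.$$

Take $t=\psi^{-2}$ and $G=\psi\beta_t$. □

*Lemma 2:* Every bilinear form satisfies $\|S\|_{\rm tr}\le64\psi^4|S|_D$.

*Proof:* The function $\Phi(G)=E(X\mid G)$ takes values in $B$, has mean zero, and has covariance at most $I$. Its Hermite component of degree one is $JG$.

Let $U$ be orthogonal, let $0<\rho<1$, and put $G'=U(\rho G+\sqrt{1-\rho^2}\,G'')$, where $G''$ is an independent copy of $G$. Correlation $\rho$ multiplies the Hermite component of degree $l$ by $\rho^l$. Therefore

$$E\,\Phi(G)\Phi(G')^T=\rho\,JU^TJ+Z,$$

where $Z$ has operator norm at most $\rho^2$.

Choose $U$ so that $\langle JSJ,U^T\rangle=\|JSJ\|_{\rm tr}$. By Lemma 1, this is at least $\|S\|_{\rm tr}/(4\psi^2)$. Thus

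$$|S|_D\ge E\,S(\Phi(G),\Phi(G'))\ge\Big(\frac{\rho}{4\psi^2}-\rho^2\Big)\|S\|_{\rm tr}.$$

Set $\rho=1/(8\psi^2)$. □

To lower the order of a tensor, one index will be contracted with $X$. This produces random matrices whose operator norms may be large. The next lemma shows that their large singular values carry little weight. Put $\kappa=5\psi^2$.

*Lemma 3:* Let $M(x)=\sum_ax_aM_a$, where $\sum_aM_aM_a^T\le I$ and $\sum_aM_a^TM_a\le I$. Write $M=M(X)$, and let $P$ be the spectral projection of $MM^T$ on $(\lambda^2,\infty)$. Then

$$EP\le\kappa\lambda^{-4}I,\qquad E\,PMM^TP\le\kappa\lambda^{-2}I. \tag{7}$$

Moreover, for every linear vector-valued function $z(x)=\sum_ax_az_a$,

$$E|Pz(X)|^2\le\kappa\lambda^{-2}E|z(X)|^2. \tag{8}$$

*Proof:* Put $s=E|z(X)|^2=\sum_a|z_a|^2$ and $h(x)=M(x)^Tz(x)$. The mean of $h(X)$ is $\sum_aM_a^Tz_a$. Its squared length is at most $s$, by the second hypothesis.

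Also $\partial_ah=M_a^Tz(x)+M(x)^Tz_a$. By the first hypothesis, both $\sum_aE|M_a^Tz(X)|^2$ and $\sum_aE|M^Tz_a|^2$ are at most $s$. So (4) gives

$$E|M^Tz(X)|^2\le(1+4\psi^2)s\le\kappa s. \tag{9}$$

Since $P\le\lambda^{-2}MM^T$, this proves (8).

The hypotheses are unchanged by transposition. Applying (9) to the transposed family, with $z(x)=M(x)^T\xi$ for a fixed vector $\xi$, yields $E(MM^T)^2\le\kappa I$. Both parts of (7) follow by the spectral calculus. □

For the remainder of this section, tensors of order $q+1\ge3$ have positions $0,1,\dots,q$. The contraction of position $0$ with $x$ is written $T(x)$. Since $EXX^T=I$, we have $T=E[X\otimes T(X)]$. For $1\le y\le q$, define the norm

$$\nu_y(T)=\max_{i\notin\{0,y\}}\ \max\{\|T\|_i,\ \|T\|_{0i}\}.$$

*Lemma 4:* Let $\lambda=4\sqrt{q\kappa}$. If $\nu_y(T)\le1$, there is a measurable family of tensors $\tilde T(x)$ of order $q$ such that

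$$\max_{i\notin\{0,y\}}\|\tilde T(x)\|_i\le\lambda,\qquad\nu_y\big(T-E[X\otimes\tilde T(X)]\big)\le\tfrac12.$$

*Proof:* In this proof, $i$ and $l$ range over the positions other than $0$ and $y$. Write $M_i(x)=T(x)^{(i)}=\sum_ax_aM_{ia}$. Then

$$\|T\|_i^2=\sup_{|\xi|=1}\sum_a|M_{ia}^T\xi|^2,\qquad\|T\|_{0i}^2=\sup_{|\eta|=1}\sum_a|M_{ia}\eta|^2. \tag{10}$$

So Lemma 3 applies to each $M_i$. Let $P_i=P_i(x)$ be the corresponding projection, acting on position $i$. These projections commute, because they act on different positions. Define

$$\tilde T(x)=\prod_l(I-P_l)\,T(x).$$

Fix $i$, and let $Q=I-\prod_{l\ne i}(I-P_l)$. This is an orthogonal projection acting on the column indices of $M_i$, and $Q\le\sum_{l\ne i}P_l$. We have $\tilde T(x)^{(i)}=(I-P_i)M_i(I-Q)$, which has operator norm at most $\lambda$.

The difference $\Delta=M_i-\tilde T(x)^{(i)}$ can be written in two ways:

$$\Delta=P_iM_i+(I-P_i)M_iQ=M_iQ+P_iM_i(I-Q). \tag{11}$$

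Let $\eta$ and $\xi$ be fixed unit vectors, and evaluate all matrices at $x=X$.

By (8), $E|P_iM_i\eta|^2\le\kappa/\lambda^2$. By (7),

$$E|(I-P_i)M_iQ\eta|^2\le\lambda^2E|Q\eta|^2\le q\kappa/\lambda^2.$$

The first form of (11) therefore gives $E|\Delta\eta|^2\le4q\kappa/\lambda^2=1/4$.

The tensor $M_i(x)^T\xi$ is linear in $x$, and $E|M_i^T\xi|^2\le1$. For $l\ne i$, apply (8) to each of its fibers along position $l$ and add the results. This gives $E|P_lM_i^T\xi|^2\le\kappa/\lambda^2$, and hence $E|QM_i^T\xi|^2\le q\kappa/\lambda^2$. By (7), $E|M_i^TP_i\xi|^2\le\kappa/\lambda^2$. The second form of (11) gives $E|\Delta^T\xi|^2\le1/4$.

Finally, for the tensor $T-E[X\otimes\tilde T(X)]$, the matrices in (10) are $E[X_a\Delta]$. Bessel's inequality shows that

$$\sum_a|E[X_a\Delta]\eta|^2\le\tfrac14,\qquad\sum_a|E[X_a\Delta]^T\xi|^2\le\tfrac14.$$

This is the required bound on $\nu_y$. □

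Lemma 4 needs the norms $\|T\|_{0i}$, which are not controlled by the right side of (5). However, the part of $T$ responsible for making one of these norms large is small in all the others.

*Lemma 5:* Suppose $\|T\|_i\le1$ for $1\le i\le q$. Then $T=T_*+\sum_{y=1}^qT_y$, where $\nu_y(T_y)\le1$ and $\nu_1(T_*)\le q+1$.

*Proof:* Fix $y$. Take a singular value decomposition $T=\sum_l\sigma_l\,u_l\otimes v_l$, with $u_l$ on positions $\{0,y\}$ and $v_l$ on the remaining positions. Let $T_y$ be the sum of the terms with $\sigma_l>1$. Then $\|T-T_y\|_{0y}\le1$.

The tensor $T_y$ is obtained from $T$ by an orthogonal projection on positions $\{0,y\}$. It is also obtained by an orthogonal projection on the remaining positions. For each $i$, one of these projections does not involve position $i$. Hence $\|T_y\|_i\le1$ for $1\le i\le q$.

Now let $i\notin\{0,y\}$. Regard $u_l$ as a matrix $U_l$ with row position $0$ and column position $y$. Regard $v_l$ as a matrix $V_l$ with row position $i$. Orthonormality of the singular vectors gives

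$$\sum_l\sigma_l^2U_l^TU_l=T^{(y)}(T^{(y)})^T\le I,\qquad\sum_l\sigma_l^2V_lV_l^T=T^{(i)}(T^{(i)})^T\le I.$$

We have $T_y^{(0i)}=\sum_{\sigma_l>1}\sigma_l\,U_l\otimes V_l$, and $\sigma_l\le\sigma_l^2$ in this sum. Therefore, for unit vectors $\xi$ and $\eta$, the Cauchy–Schwarz inequality yields

$$|\xi\cdot T_y^{(0i)}\eta|\le\sum_l\sigma_l^2\,|(I\otimes V_l^T)\xi|\;|(U_l\otimes I)\eta|\le1.$$

Thus $\nu_y(T_y)\le1$.

Put $T_*=T-\sum_yT_y$. For $1\le i\le q$, the triangle inequality gives $\|T_*\|_i\le q+1$ and

$$\|T_*\|_{0i}\le\|T-T_i\|_{0i}+\sum_{y\ne i}\|T_y\|_{0i}\le q.$$

This completes the proof of Lemma 5. □

*Proof of Theorem 3:* Lemma 2 gives the case $j=2$, with $L_2=64\psi^4$. Assume (5) for order $q\ge2$ and every choice of the omitted position. Let $S$ have order $q+1$, with $|S|_D\le1$, and label the omitted position $0$.

For $1\le y\le q$, let $b_y$ be the maximum of $|\langle S,T\rangle|$ over $\nu_y(T)\le1$. It is finite because $\nu_y$ is a norm. For such a $T$, take $\tilde T$ from Lemma 4. Since $X\in D$, we have $|S(X)|_D\le1$. The induction hypothesis, with position $y$ omitted, gives

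$$|\langle S,E[X\otimes\tilde T(X)]\rangle|=|E\langle S(X),\tilde T(X)\rangle|\le\lambda L_q.$$

Consequently $b_y\le\lambda L_q+b_y/2$, so $b_y\le2\lambda L_q$.

Lemma 5 now gives (5) with

$$L_{q+1}=8(2q+1)\sqrt{q\kappa}\;L_q.$$

This recursion implies $L_j\le j^{Kj}$, and the proof of Theorem 3 is complete. □

## V. Construction of the Networks

Let $|S|_\pi$ be the least value of $\sum_l|\gamma_l|$ over representations $S=\sum_l\gamma_l\,w_{l1}\otimes\cdots\otimes w_{lj}$ with unit vectors $w_{li}$. This norm will control the weights in a convex combination of ridge functions.

*Lemma 6:* For $j\ge2$ there is $A_j\le j^{Kj}$ with the following property. If $S$ has order $j$ and $k\ge1$ is an integer, then $S=S'+S''$ with

$$|S'|_\pi\le A_j\,k^{(j-2)/2}|S|_D,\qquad|S''|\le A_j\,k^{-1/2}|S|_D. \tag{12}$$

*Proof:* Assume $|S|_D=1$. For $j=2$, take $S'=S$ and use Lemma 2.

For $j\ge3$, take the decomposition (6) with $v=j$. Let $\Pi_i$ be the projection onto the leading $\min(k,d)$ left singular vectors of $S_i^{(i)}$, acting on position $i$. Each remaining singular value is at most $\|S_i^{(i)}\|_{\rm tr}/k$. Hence $|(I-\Pi_i)S_i|\le\|S_i^{(i)}\|_{\rm tr}/\sqrt k$.

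Consider the identity

$$S=\prod_{i<j}(I-\Pi_i)\,S+\sum_{i<j}\ \prod_{l<i}(I-\Pi_l)\,\Pi_iS. \tag{13}$$

The first term has Euclidean norm at most $L_j/\sqrt k$. The factors $I-\Pi_l$ increase neither $|\cdot|$ nor $|\cdot|_\pi$, so it remains to decompose each $\Pi_iS$.

Let $S[x]$ be the contraction of position $i$ with $x$. Up to the order of the positions,

$$\Pi_iS=E\big[\Pi_iX\otimes S[X]\big].$$

For $x\in B$, the form $S[x]$ has order $j-1$ and $|S[x]|_D\le1$. By induction, it splits as $S'[x]+S''[x]$. The splitting can be chosen continuously in $x$, by taking the nearest point in the relevant ball of $|\cdot|_\pi$. Since $E|\Pi_iX|\le\sqrt k$,

$$\big|E[\Pi_iX\otimes S'[X]]\big|_\pi\le A_{j-1}k^{(j-2)/2}.$$

The error term does not acquire the factor $\sqrt k$, because Bessel's inequality gives

$$\big|E[\Pi_iX\otimes S''[X]]\big|^2\le E|S''[X]|^2\le A_{j-1}^2/k.$$

Thus (12) holds with $A_j=L_j+(j-1)A_{j-1}$. □

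Tensors are converted to functions by the Appell polynomials of $\mu$. These are the symmetric tensor-valued polynomials $H_j$ defined, for $z$ near zero, by

$$\frac{e^{z\cdot x}}{Ee^{z\cdot X}}=\sum_{j\ge0}\frac{\langle z^{\otimes j},H_j(x)\rangle}{j!}. \tag{14}$$

They are dual to the derivatives of tilted averages used in [12]. For a unit vector $w$, it is clear from (14) that $\langle w^{\otimes j},H_j(x)\rangle=q_{j,w}(w\cdot x)$ for a univariate polynomial $q_{j,w}$.

*Lemma 7:* The following statements hold.

a) For every tensor $S$ of order $j$, $\|\langle S,H_j\rangle\|\le j!\,\psi^j|S|$.

b) Every polynomial satisfies $p=\sum_j\langle E\nabla^jp(X),H_j\rangle/j!$.

c) For unit $w$, we have $q_{j,w}'=j\,q_{j-1,w}$ and

$$Ee^{|w\cdot X|/\psi}\le6,\qquad|q_{j,w}(t)|\le2\,j!\,(12\psi)^je^{|t|/(12\psi)}. \tag{15}$$

*Proof:* Taking expectations in (14) gives $EH_j(X)=0$ for $j\ge1$. For symmetric $S$, differentiating (14) gives

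$$\partial_a\langle S,H_j\rangle=j\langle S(e_a,\cdot),H_{j-1}\rangle.$$

Part a) follows from (4) by induction. Symmetrization reduces the general case to this one.

The same identities show that $E\nabla^l\langle S,H_j\rangle$ equals $j!\,S$ for $l=j$ and vanishes otherwise. The difference of the two sides in b) is thus a polynomial all of whose derivatives, including the one of order zero, have mean zero. Inspection of its leading term shows that it v)vanishes.

For c), put $Z=w\cdot X$. Inequality (4) implies $Ee^{\pm Z/\psi}\le3$ [21, Proposition 4.1]. For complex $s$ with $|s|\le1/(12\psi)$, convexity gives

$$|Ee^{sZ}-1|\le E\big(e^{|Z|/(12\psi)}-1\big)\le5/12.$$

Cauchy's estimate for $e^{st}/Ee^{sZ}$ proves (15). Differentiating this function in $t$ gives the formula for $q_{j,w}'$. □

*Proof of Theorem 1:* Write $a\lesssim b$ for $a\le m^{Km}b$.

If a polynomial $g$ of degree at most $m$ is bounded by one on $B$, Markov's inequality on the segment from $x$ to $y$ gives $|\partial_{y-x}g(x)|\le2m^2$ for $x,y\in B$. Every $u\in D$ has the form $(y-x)-(y'-x)$, so $|\partial_ug|\le4m^2$ on $B$. By iteration, the symmetric tensors $S_j=E\nabla^jp(X)/j!$ satisfy

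$$|S_j|_D\le(4m^2)^j\lesssim1\qquad(1\le j\le m). \tag{16}$$

Fix an integer $k\ge1$. For $j\ge2$, split $S_j=S_j'+S_j''$ by Lemma 6. For $j=1$, take $S_1'=S_1$, and note that $|S_1|^2=E(S_1\cdot X)^2\lesssim1$. By Lemma 7, the function

$$h=Ep(X)+\sum_{j=1}^m\langle S_j',H_j\rangle$$

satisfies $\|p-h\|\lesssim k^{-1/2}$.

With independent random signs $\sigma_i$, the symmetrization of $w_1\otimes\cdots\otimes w_j$ is

$$\frac1{j!}E\Big[\sigma_1\cdots\sigma_j\Big(\sum_i\sigma_iw_i\Big)^{\otimes j}\Big].$$

Hence $h$ is a finite sum of ridge polynomials,

$$h(x)=Ep(X)+\sum_l\gamma_l\,q_{j_l,w_l}(w_l\cdot x),\qquad|w_l|=1,\quad\sum_l|\gamma_l|\lesssim k^{(m-2)/2}. \tag{17}$$

For one such polynomial $q$, with $Z=w\cdot X$, write

$$q(Z)-q(0)=\int_0^\infty q'(t)1_{\{Z>t\}}\,dt-\int_{-\infty}^0q'(t)1_{\{Z<t\}}\,dt.$$

By (15), the indicator at level $t$ has $L_2(\mu)$ norm at most $\sqrt6\,e^{-|t|/(2\psi)}$, while $|q'(t)|\lesssim e^{|t|/(12\psi)}$. The integral of their product is $\lesssim1$. Therefore, apart from a constant, $h$ lies in the closed convex hull of the multiples of half-space indicators that have norm at most $V$, where $V\lesssim k^{(m-2)/2}$.

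By the Maurey–Jones–Barron lemma [1, Lemma 1], a point in the closed convex hull of a set of vectors of norm at most $V$ in a Hilbert space is within $2V/\sqrt n$ of a convex combination of $n$ of them. Hyperplanes have $\mu$-measure zero, so each half-space indicator is a limit in $L_2(\mu)$ of functions $\phi(a\cdot x+b)$. It follows that

$$e_n(p)\lesssim k^{-1/2}+k^{(m-2)/2}n^{-1/2}.$$

Choosing $k=\lfloor n^{1/(m-1)}\rfloor$ completes the proof of Theorem 1. □

*Proof of Theorem 2:* For $x\in B$, put $F_x(t)=f(tx)$, $0\le t\le1$. Its derivatives are bounded by $j!\,r^j$. Its Taylor series therefore extend it holomorphically to the set $\Omega$ of complex points at distance less than $1/(2r)$ from $[0,1]$, where $|F_x|\le2$.

Let $\chi$ be the conformal map from the unit disk onto $\Omega$ with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry, it has real coefficients, and $\chi(s)=1$ for some $0<s<1$ depending only on $r$.

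The $j$th Taylor coefficient of $F_x\circ\chi$ is a real polynomial in $x$ of degree at most $j$. By Cauchy's estimate, it is bounded by $2$ on $B$. Summing the series at $s$ up to order $m$ gives a polynomial within $2s^{m+1}/(1-s)$ of $f$ on $B$. Theorem 1 then gives

$$e_n(f)\le K_r\big(s^m+m^{Km}n^{-1/(2m)}\big).$$

Take $m=\lfloor c\sqrt{\ln n/\ln\ln n}\rfloor$ with $c$ sufficiently small. The second term is then at most $\exp(-\sqrt{\ln n\,\ln\ln n})$. The finitely many $n$ for which $m<2$ are covered by enlarging $K_r$. □

## VI. Refinement

The directions in (17) are normalized by their variance, and so far nothing bounds their range on $B$. That range can also be controlled, which places the approximant in Barron's class. Thus the iterative construction and the parameter bounds of [1] apply to the present classes, at the price of an additional error $\epsilon$.

*Theorem 4:* Let $0<\epsilon<1/3$. Under the hypotheses of Theorem 1, there is $h\in\Gamma_{C,B}$ with $\|p-h\|\le\epsilon$ and

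$$C\le(m^{Km}/\epsilon)^{3m}.$$

For $f\in\mathcal A_r(B)$, the same conclusion holds with $\ln C\le K_r\ln^2(1/\epsilon)\ln\ln(1/\epsilon)$.

*Proof:* Keep the notation of the proof of Theorem 1. Fix $j$, and write $S=S_j$ and $M=S^{(1)}$. Let $\Pi$ project onto the left singular vectors of $M$ whose singular values are at least $\tau=k^{-m/2}$.

The matrix $R=(I-\Pi)M$ has operator norm at most $\tau$. Hence

$$|R|^2=\langle R,S'+S''\rangle\le\tau|S'|_\pi+|R|\,|S''|,$$

and so $|R|\lesssim k^{-1/2}$. Since $S$ is symmetric, $|S-\Pi^{\otimes j}S|\le j|R|$. We may therefore replace $S'$ by $\Pi^{\otimes j}S'$ and still have $\|p-h\|\lesssim k^{-1/2}$. All directions of degree $j$ in (17) then lie in the range of $\Pi$.

A unit vector in that range has the form $w=M\eta$ with $|\eta|\le1/\tau$. For $u\in D$ and independent copies $X_2,\dots,X_j$ of $X$,

$$|M^Tu|^2=E\,S(u,X_2,\dots,X_j)^2\le|S|_D^2.$$

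Consequently $|w|_B\le|w|_D\lesssim k^{m/2}$.

Now multiply each univariate polynomial $q$ in (17) by a smooth cutoff with values in $[0,1]$. Take it equal to one for $|t|\le\Lambda=2m\psi\ln k$ and zero for $|t|\ge\Lambda+1$, with its first two derivatives bounded by $K$. By (15), the product $g$ satisfies

$$E(q-g)^2(w\cdot X)\lesssim e^{-5\Lambda/(6\psi)}\le k^{-m}.$$

The total change in $h$ therefore has norm $\lesssim1/k$.

By the Cauchy–Schwarz inequality, Parseval's identity, and (15), the Fourier transform $\tilde g$ satisfies

$$\int|t|\,|\tilde g(t)|\,dt\le K\big(\|g'\|_{L_2(\mathbf R)}+\|g''\|_{L_2(\mathbf R)}\big)\lesssim k^{m/6}.$$

Thus the modified $h$ satisfies (2) with

$$C\lesssim k^{(m-2)/2}\,k^{m/2}\,k^{m/6}\le k^{3m/2}.$$

Take $k=\lceil(m^{Km}/\epsilon)^2\rceil$. For analytic $f$, first use the polynomial from the proof of Theorem 2, with $m\le K_r\ln(1/\epsilon)$. □

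## VII. Extension

Since the bounds do not involve $d$, they pass to functionals of random signals. The Gaussian case is stated here.

*Theorem 5:* Let $X$ be a centered Gaussian vector in a separable Banach space $\mathcal X$, with $E\|X\|_{\mathcal X}^2\le1$. Let $p$ be a continuous polynomial of degree at most $m$, $m\ge2$, bounded by one on the unit ball. Then the bound of Theorem 1 holds for the distribution of $X$, with weights $a_k$ in the dual space.

*Proof:* Suppose first that $X$ is standard Gaussian in $\mathbf R^d$ and that $B$ is the unit ball of the given norm. Then (4) holds with $\psi=1$. Lemma 2 follows directly from $E\,S(X,UX)\le|S|_D$ for orthogonal $U$.

In Theorem 3, in Lemma 6, and in the bound for $|S_1|$, the condition $X\in B$ was used only to bound a contraction with $X$. Each such bound now acquires a factor $\|X\|_{\mathcal X}$ inside an expectation. By the Cauchy–Schwarz inequality and $E\|X\|_{\mathcal X}^2\le1$, the conclusions are unchanged.

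It remains to check (16). By Chebyshev's extremal growth bound on lines through the origin, a polynomial of degree at most $m$ bounded by one on $B$ is bounded everywhere by $(2+2\|x\|_{\mathcal X})^m$. Together with the Gaussian moment bound $E\|X\|_{\mathcal X}^m\le(Km)^{m/2}$, this gives $|S_j|_D\lesssim1$.

In general, choose continuous linear functionals $\ell_1,\ell_2,\dots$ that form an orthonormal basis for the closure of the dual space in $L_2$. The vectors $X_d=E(X\mid\ell_1(X),\dots,\ell_d(X))$ are linear in these functionals and satisfy $E\|X_d\|_{\mathcal X}^2\le1$. By martingale convergence, they tend to $X$ in every $L_q$, $q<\infty$. Hence $p(X_d)\to p(X)$ in $L_2$, and the finite-dimensional bound passes to the limit. □

## VIII. Examples

Membership in $\mathcal A_r(B)$ is often immediate in cases where a Fourier transform is hard to estimate.

1) *Linear Systems:* Let $B$ be the set of square matrices $A$, of any fixed size, with operator norm at most one. For unit vectors $u,v$, put $f(A)=u\cdot(2I+A)^{-1}v$. With $Y=(2I+A)^{-1}$, the $j$th derivative in direction $U$ is $(-1)^jj!\,u\cdot(YU)^jYv$. Hence $f\in\mathcal A_2(B)$. The number of nodes needed is independent of the size of the system, for every log-concave distribution of its coefficients on $B$.

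2) *Posterior and Softmax Averages:* Let $\pi$ be any probability measure on the vectors $\omega$ with $|\omega|_B\le1$, let $|g|\le1$, and put

$$f(x)=\frac{\int g(\omega)e^{\omega\cdot x}\pi(d\omega)}{\int e^{\omega\cdot x}\pi(d\omega)}.$$

At $x+zu$, with $u\in D$ and complex $|z|\le1/4$, each exponential has argument at most $1/2$ in absolute value. The ratio is then bounded by $1/\cos(1/2)<2$. Cauchy's estimate gives $f/2\in\mathcal A_4(B)$.

## IX. Lower Bounds

In this section the lower bounds for Theorems 1 and 2 are proved. It is then shown that neither the adjustment of the weights nor a hypothesis on the measure can be dispensed with. Counting sign patterns to bound ridge approximation from below is a method used by Maiorov [22].

*Theorem 6:* For every $m\ge2$ and $n\ge1$, there are a dimension $d$ and a polynomial $p$ of degree $m$, bounded by one on the Euclidean unit ball $B$, with the following property. If $\mu$ is uniform on $B$, then every sum $F(x)=c_0+\sum_{k=1}^ng_k(a_k\cdot x)$ of square-integrable ridge functions satisfies

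$$\|p-F\|^2\ge K^{-m}\,n^{-1/(m-1)}. \tag{18}$$

For every $n\ge3$, there are likewise a dimension and a function $f\in\mathcal A_1(B)$ such that $\|f-F\|\ge\exp(-K\sqrt{\ln n})$ for all such $F$.

*Proof:* Take $d=\lceil K_0m^3n^{1/(m-1)}\rceil$, where $K_0$ is a large universal constant. Consider the $N=\binom dm$ monomials $x_I=\prod_{i\in I}x_i$ with $|I|=m$. They are harmonic and mutually orthogonal, and

$$v:=\|x_I\|^2=\prod_{l=1}^m(d+2l)^{-1}\ge(2d)^{-m}.$$

Put $p_\sigma=\sum_I\sigma_Ix_I$, with independent random signs $\sigma_I$.

On a Euclidean ball, a homogeneous polynomial and its symmetric multilinear form have the same supremum norm [23]. Thus $|\nabla p_\sigma|\le m\sup_B|p_\sigma|$ on $B$. The supremum is therefore at most twice the maximum over a net of mesh $1/(2m)$, which can be chosen with at most $(5m)^d$ points. Since $\sum_Ix_I^2\le1/m!$ on $B$, Hoeffding's inequality shows that, with probability at least $3/4$,

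$$\sup_Bp_\sigma^2\le Kmd/m!. \tag{19}$$

We may assume $|a_k|=1$. The Funk–Hecke formula gives

$$E[F(X)X_I]=\sum_{k=1}^n\lambda_k\prod_{i\in I}a_{ki},$$

where the numbers $\lambda_k$ do not depend on $I$. These are $N$ polynomials of degree $m+1$ in $t=n(d+1)$ real parameters. For $t\le N$, Warren's theorem bounds the number of their sign patterns, zero signs included, by $(8e(m+1)N/t)^t$; see [24].

Since $N\ge(d/m)^m$ and $3(m-1)\ge m+1$, we have $N/t\ge K_0m/2$. For large $K_0$, there are thus at most $e^{N/16}$ patterns. The probability that $\sigma$ agrees with a given pattern in more than $3N/4$ places is at most $e^{-N/8}$. Hence some $\sigma$ satisfies (19) and disagrees with every pattern in at least $N/4$ places.

At each disagreement, $|E[(p_\sigma-F)(X)X_I]|\ge v$. Bessel's inequality gives $\|p_\sigma-F\|^2\ge Nv/4$. Let $p=p_\sigma/\sup_B|p_\sigma|$. Using $N\,m!\ge(d/2)^m$, we obtain

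$$\|p-F\|^2\ge4^{-m}/(Kmd)$$

for every $F$, which proves (18).

By [23] again, $|\partial_u^jp(x)|\le j!\binom mj2^j\le j!\,3^m$ for $x\in B$ and $|u|\le2$. So $f=3^{-m}p$ belongs to $\mathcal A_1(B)$. The choice $m=1+\lceil\sqrt{\ln n}\rceil$ completes the proof of Theorem 6. □

Fixed basis functions have no dimension-free rate, even for linear targets. On the cube $[-1,1]^{2n}$ with the uniform distribution, the functions $\sqrt3\,x_i$ are orthonormal. By [1, Lemma 6], every subspace of dimension $n$ is at squared distance at least $1/6$ from some coordinate $x_i$.

Theorem 1 also fails for arbitrary measures. Let $B$ be the unit ball of $\ell_1^d$, and let $\mu$ be uniform on the $\binom d2$ points $(e_i+e_l)/2$ with $i<l$. The quadratics $\sum_{i<l}\sigma_{il}x_ix_l$ are bounded by one on $B$ and take arbitrary values $\pm1/4$ at these points. Networks with $n$ unit step nodes produce at most $\exp(Knd\ln d)$ sign patterns there. When $d/\ln d\ge Kn$, the counting argument above gives a quadratic whose squared error is at least $1/64$. In view of Barron's theorem, this example also shows that the constants in (2) are unbounded over quadratics bounded by one.

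## X. Conclusion

For log-concave inputs on any convex body, a bound on the values of a polynomial, or on the derivatives of an analytic function, suffices for approximation by one layer of sigmoidal nodes at a rate independent of the dimension. For degree $m$, the exact order of the worst-case squared error is $n^{-1/(m-1)}$. For analytic functions, a quasi-polynomial number of nodes in $1/\epsilon$ is both sufficient and necessary. These classes admit no dimension-free bound on Barron's Fourier constant, yet each member is close to a function for which such a bound holds. Fixed bases admit no dimension-free rate for them.
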